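# Monotonicity Alone Gives Linear Convergence to Heterogeneous Quantal Response Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

Xie et al. (2026) showed that a positive monotonicity margin $\mu$ makes the heterogeneous quantal response equilibrium (HQRE) of a discounted incomplete-information Markov game unique. Their linear rate for explicit mirror updates needs two more assumptions: a Lipschitz field and a quadratic upper bound on the KL divergence. We remove both and weaken monotonicity to an inequality at the equilibrium. For any choice of weights, the same updates converge linearly at every information state. The rate depends only on $\mu$, the smallest temperature, the number of agents, the discount factor and the reward range. No bound on the Lipschitz constant follows from these parameters, so the usual analysis cannot give this result. Our proof combines monotonicity in a weighted quadratic geometry with a sup-norm sensitivity bound that every such game satisfies. The resulting $\mu^{-2}$ iteration count is optimal for explicit updates, and a variant with inner iterations needs only $\mu^{-1}$ value evaluations, up to logarithms.

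## 1 Introduction

Agents that learn together can settle on different conventions, or on none. Entropy regularization is a standard remedy. Xie et al. (2026) study it for systems of language models, which they model as discounted incomplete-information Markov games (IIMGs). Their main theorem compares the smallest temperature $\alpha_{\min}$ with a coupling constant $L_c$, measured in a weighted norm. If $\mu=\alpha_{\min}-L_c>0$, the HQRE is unique. Explicit mirror updates then converge linearly, provided that:

1. the regularized field is $L_F$-Lipschitz in the weighted norm;
2. the weighted KL divergence has a quadratic upper bound, with constant $L_\Psi$, near the iterates.

Their best contraction factor is no smaller than $1-\mu^2\alpha_{\min}^2/(L_FL_\Psi)^2$.

Both constants are hard to control. Their sufficient condition for assumption 2 gives $L_\Psi=\alpha_{\max}/\nu_{\min}$, where $\nu_{\min}$ is the smallest action probability. Passing from a sup-norm estimate to assumption 1 costs a factor $w_{\min}^{-1/2}$, where $w_{\min}$ is the smallest weight. That factor is infinite when there are infinitely many information states. The authors remark that monotonicity does not imply these assumptions.

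We show that *monotonicity implies linear convergence all the same*. Monotonicity and Lipschitz continuity need not hold in the same norm, and every IIMG is Lipschitz in a suitable sup norm. To connect the two norms, we discard from the current error a part of sup norm at most $s$, measure the remainder in KL divergence, and integrate over $s$. The integral contracts at every step, although the KL divergence itself may not.

Our contributions are the following.

- **Convergence without regularity assumptions.** Explicit mirror updates converge linearly for arbitrary weights, under a hypothesis weaker than $\mu>0$. The rate does not depend on the weights, on $\nu_{\min}$, or on the numbers of states, actions and histories (Theorem 5).
- **Regret.** Bayesian regret is bounded uniformly in time by a quantity that depends only logarithmically on the weights (Corollary 6).
- **Faster rates.** Inner iterations reduce $\mu^{-2}$ to $\mu^{-1}$, up to logarithms (Theorem 7). For occupancy weights, the KL divergence itself contracts at every explicit step (Theorem 9).
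- **Sharpness.** Explicit updates cannot beat $\mu^{-2}$. For general weights, no step size that is independent of the size of the game gives a one-step KL contraction (Proposition 10).

**Paper organization.** Section 2 reviews earlier work, Section 3 sets up the model, and Section 4 states the results. Section 5 discusses their limits and Section 6 concludes. The appendices contain the proofs.

## 2 Related Work

**Regularized game theory.** Quantal response equilibria and their agent form are due to McKelvey and Palfrey (1995, 1998). Uniqueness under monotonicity goes back to Rosen (1965). Leonardos et al. (2021) use a weighted KL divergence as a Lyapunov function for continuous-time learning with heterogeneous temperatures. Our hypothesis is a strong KL form of variational stability (Mertikopoulos and Zhou, 2019).

**Linear rates for mirror methods.** Apart from Xie et al., the closest result is magnetic mirror descent (Sokota et al., 2023). It converges linearly for monotone Lipschitz fields and needs no interiority, so dispensing with assumption 2 alone is not new. Cen et al. (2021) obtain a $\mu^{-1}$ rate in zero-sum matrix games by extragradient steps, and Cohen et al. (2021) obtain such rates under relative Lipschitzness. Bayraktar et al. (2026) study KL mirror-prox, including hypomonotone problems stabilized by entropy. Davydov et al. (2024) treat operators that are monotone and Lipschitz in one non-Euclidean norm. We know of no earlier linear rate for explicit updates that dispenses with a Lipschitz-type constant in the geometry where monotonicity holds.

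**High-temperature results.** Sun et al. (2024) and Wang (2026) prove contraction in static games at high temperature. Forkel et al. (2025) prove uniqueness, and convergence of the policy-gradient flow, in finite-horizon Dec-POMDPs above a finite temperature. Our results apply at any temperature at which the margin is positive.

**Borrowed techniques.** Testing an energy inequality on truncations is the method of De Giorgi (1957). Gaining a little integrability beyond $L^2$ is in the spirit of Meyers (1963) and of nonlinear interpolation (Tartar, 1972). Theorem 7 uses the inner iterations of Nemirovski (2004) and Piliouras et al. (2022). Lemma 8 combines the chain-rule argument of Solomonoff (1978) with the binary success variable of Toussaint and Storkey (2006). Proposition 10(b) rests on the unboundedness of triangular truncation (Kwapień and Pełczyński, 1970).

**Table 1.** Iterations needed to reduce the error bound by a constant factor. Here $N$ is the number of agents, $R$ the reward range and $\gamma$ the discount factor.

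| Result | Regularity assumed | Iterations |
|---|---|---|
| Sokota et al. (2023) | $L$-Lipschitz field | $O(1+L^2/\mu^2)$ |
| Xie et al. (2026) | assumptions 1 and 2 | $L_F^2L_\Psi^2/(\mu\alpha_{\min})^2$ |
| Theorem 5, any weights | none | $O\big((\alpha_{\min}+NR(1-\gamma)^{-2})^2/\mu^2\big)$ |
| Theorem 9, occupancy weights | none | $O\big((\alpha_{\min}+\sqrt NR(1-\gamma)^{-1})^2/\mu^2\big)$ |

## 3 Coordination Framework and Monotonicity Margin

### 3.1 IIMG model and HQRE

There are $N$ agents, a hidden Markov state, and a discount factor $\gamma\in(0,1)$. The state, action and observation sets are finite. Rewards $r_i^t$ lie in $[0,R]$, and we put $B=R/(1-\gamma)$. An agent's information state $h_i^t$ records its own observations, actions and rewards, together with the public stream. Agents have perfect recall and randomize independently given their information states.

Let $\mathcal I$ be the countable set of information states, of all agents, that have positive probability under full-support policies. Each $h\in\mathcal I$ is tagged with its owner and its round $t(h)$. Sums over $h$ range over $\mathcal I$. A joint policy $\pi$ assigns an action distribution $\pi(h)$ to each $h$. For a full-support policy and $h=h_i^t$, define

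$$Q^\pi(h,a)=\mathbb E_\pi\Big[\sum_{u\ge t}\gamma^{u-t}r_i^u\ \Big|\ h_i^t=h,\ a_i^t=a\Big]\in[0,B].$$

The beliefs implicit in this expectation may depend on $\pi$.

Fix temperatures with $0<\alpha_{\min}\le\alpha(h)\le\alpha_{\max}<\infty$. An HQRE is a policy with $\pi^\star(h)\propto\exp(Q^{\pi^\star}(h,\cdot)/\alpha(h))$ for every $h$. One always exists (Appendix A). Define

$$g^\pi(h)=\log\pi(h)-Q^\pi(h,\cdot)/\alpha(h).$$

Then $\pi$ is an HQRE exactly when each vector $g^\pi(h)$ is constant. The explicit mirror update with step size $\eta\in(0,1]$ is

$$\pi^{k+1}(h)\propto\pi^k(h)\,e^{-\eta g^{\pi^k}(h)}=\pi^k(h)^{1-\eta}\exp\big(\eta Q^{\pi^k}(h,\cdot)/\alpha(h)\big).\tag{1}$$

Write $\operatorname{osc}u=\max u-\min u$. Let $\Pi_b$ be the set of policies with $\sup_h\operatorname{osc}\log\pi(h)<\infty$. Let $\Pi_0$ be the subset on which this supremum is at most $1+B/\alpha_{\min}$. It contains the uniform policy and every HQRE, and it is invariant under (1).

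If the supremum equals $A$ at $\pi^0$, it is at most $(1-\eta)^kA+B/\alpha_{\min}$ at $\pi^k$. Every policy in $\Pi_b$ therefore enters $\Pi_0$ within $\lceil\eta^{-1}\log^+A\rceil$ steps, and we state our results for $\pi^0\in\Pi_0$.

### 3.2 Weighted KL geometry and the margin

Fix positive summable weights $w(h)$, and set

$$D_\Psi(\pi,\pi')=\sum_hw(h)\alpha(h)\,\mathrm{KL}(\pi(h)\|\pi'(h)),\qquad \|\pi-\pi'\|_w^2=\sum_hw(h)\|\pi(h)-\pi'(h)\|_1^2.$$

The coupling constant $L_c$ is the least nonnegative number such that

$$\sum_hw(h)\big\langle Q^\pi(h,\cdot)-Q^{\pi'}(h,\cdot),\,\pi(h)-\pi'(h)\big\rangle\le L_c\|\pi-\pi'\|_w^2\qquad(\pi,\pi'\in\Pi_b).$$

*Remark.* Xie et al. write their field as a gradient of regularized returns, but their proofs use its agent form, with block $w(h)\alpha(h)g^\pi(h)$ at $h$. We follow the agent form, because its equilibria are the HQREs and its mirror step is (1). Forkel et al. (2025) explain how it differs from the gradient of the maximum-entropy objective.

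**Definition 1 (Margin).** An HQRE $\pi^\star$ has *margin* $\theta\in(0,1]$ for the weights $w$ if

$$\sum_hw(h)\alpha(h)\big\langle g^\pi(h),\,\pi(h)-\pi^\star(h)\big\rangle\ge\theta\,D_\Psi(\pi^\star,\pi)\qquad\text{for all }\pi\in\Pi_b.\tag{M}$$

**Lemma 2 (Comparison with the earlier criterion).**

(a) If $\mu=\alpha_{\min}-L_c>0$, then (M) holds with $\theta=\mu/\alpha_{\min}$.

(b) If, for some $\eta$, the update (1) multiplies $D_\Psi(\pi^\star,\cdot)$ by at most $1-\eta\theta$ from every policy in $\Pi_b$, then (M) holds.

The proof is in Appendix A. Part (b) says that (M) is necessary for a one-step contraction. The next example shows that it is strictly weaker than $\mu>0$.

In all our examples, the round-0 actions move the game to an absorbing state that fixes the later rewards, and we ignore the later information states. Actions are $\pm1$, and $m$ denotes a mean action.

**Example 3.** Two agents each earn $R$ per round if their actions match. With $c=\gamma B/2$, we have $Q_1(a)=c(1+am_2)$, and symmetrically for agent 2. For every choice of weights, $L_c=c(w_1+w_2)/(2\sqrt{w_1w_2})\ge c$. So $\mu>0$ requires both temperatures to exceed $c$.

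With equal weights, (M) holds at the uniform policy with $\theta=1-c/\sqrt{\alpha_1\alpha_2}$ whenever this number is positive (Appendix A). This threshold is exact, since the equations $m_1=\tanh(cm_2/\alpha_1)$ and $m_2=\tanh(cm_1/\alpha_2)$ have nonzero solutions when $\alpha_1\alpha_2<c^2$.

## 4 Convergence Theory under Monotonicity Alone

Theorem 5 is the main result. Sections 4.2 and 4.3 improve its rate in two different ways, and Section 4.4 gives lower bounds.

### 4.1 Uniqueness and linear convergence for arbitrary weights

Fix any $\lambda$ with $1<\lambda\le2/(1+\gamma)$, and define

$$\Lambda=1+\frac{2\lambda NB}{(\lambda-1)\alpha_{\min}},\qquad S=\sum_hw(h)\alpha(h)\lambda^{t(h)}\in(0,\infty].$$

The choice $\lambda=2/(1+\gamma)$ gives $\Lambda=1+4NR/((1-\gamma)^2\alpha_{\min})$.

**Lemma 4 (Sup-norm sensitivity).** Suppose $\operatorname{osc}\log(\pi'(h)/\pi(h))\le s\lambda^{t(h)}$ for all $h$. Then, for all $h$,

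$$\operatorname{osc}\frac{Q^{\pi'}(h,\cdot)-Q^\pi(h,\cdot)}{\alpha(h)}\le(\Lambda-1)s\lambda^{t(h)},\qquad \operatorname{osc}\big(g^{\pi'}(h)-g^\pi(h)\big)\le\Lambda s\lambda^{t(h)}.$$

The proof is in Appendix A. The factor $\lambda^{t(h)}$ absorbs the effect of all earlier rounds on the beliefs at $h$.

**Theorem 5 (Monotonicity alone: uniqueness and linear convergence).** Suppose (M) holds, as it does with $\theta=\mu/\alpha_{\min}$ when $\mu>0$. Then $\pi^\star$ is the only HQRE. Let

$$0<\eta\le\frac{\theta}{2400\,\Lambda^2},\qquad\rho=1-\frac{\eta\theta}2,\qquad\varepsilon=\frac{\theta}{25\Lambda}.$$

For every $\pi^0\in\Pi_0$, the iterates of (1) satisfy

$$\sum_hw(h)\alpha(h)\,\lambda^{-\varepsilon t(h)}\,\mathrm{KL}\big(\pi^\star(h)\|\pi^k(h)\big)^{1+\varepsilon}\le2\rho^kD_\Psi(\pi^\star,\pi^0).\tag{2}$$

In particular, the policy converges linearly at every information state, at a common rate. If $S<\infty$, then also

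$$\frac{D_\Psi(\pi^\star,\pi^k)}{S}\le\Big(2\rho^k\,\frac{D_\Psi(\pi^\star,\pi^0)}{S}\Big)^{1/(1+\varepsilon)}.\tag{3}$$

The proof is in Appendix B. The condition $S<\infty$ concerns only the weights. It holds for all weights in a finite-horizon game. It also holds for the occupancy weights

$$d(h)=\gamma^{t(h)}\Pr\nolimits_{\pi^\star}(h),$$

and, for $\lambda$ close enough to $1$, for any weights whose mass decays geometrically in $t$.

Let $W(\pi)$ be the sum of the agents' discounted returns, and let $\mathrm{Regret}(T)=\sum_{k=1}^T(W(\pi^\star)-W(\pi^k))$.

**Corollary 6 (Bounded Bayesian regret).** In the setting of Theorem 5, for every $T$,

$$\mathrm{Regret}(T)\le\frac{2NB}{\eta\theta}\sum_hd(h)\Big(3+\log^+\frac{2\lambda^{\varepsilon t(h)}D_\Psi(\pi^\star,\pi^0)}{w(h)\alpha(h)}\Big).$$

The right side is finite whenever $\log(1/w(h))$ grows at most polynomially in $t(h)$. The corresponding constant of Xie et al. scales as $w_{\min}^{-1/2}$.

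> **Main result.** A positive margin gives a unique HQRE and linear convergence of explicit mirror updates. No Lipschitz or interiority assumption is needed, and the step size can be computed from $\theta$, $\alpha_{\min}$, $N$, $\gamma$ and $R$.

### 4.2 Better dependence on the margin

**Theorem 7 (Inner iterations).** Suppose (M) holds and $S<\infty$. Let $\eta=1/(2\Lambda)$, $J\ge1$ and $\pi^0\in\Pi_0$. Define

$$\pi^{k,0}=\pi^k,\qquad\pi^{k,j+1}\propto(\pi^k)^{1-\eta}\exp\big(\eta Q^{\pi^{k,j}}/\alpha\big),\qquad\pi^{k+1}=\pi^{k,J}.$$

Then

$$D_\Psi(\pi^\star,\pi^k)\le\Big(1-\frac{\theta}{2\Lambda}\Big)^kD_\Psi(\pi^\star,\pi^0)+\frac{2^{1-J}\Lambda S}{\theta}.$$

Hence, for $\delta\in(0,\frac12]$, error $\delta S$ is reached with $O\big(\frac\Lambda\theta\log^2\frac{\Lambda}{\theta\delta}\big)$ evaluations of $Q$.

The proof is in Appendix C.

### 4.3 Occupancy weights

Xie et al. suggest weighting information states by how often the target policy visits them. For these weights the one-step form of their conclusion holds without assumptions 1 and 2. The reason is the following inequality, which is valid in every IIMG.

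**Lemma 8 (Value changes are controlled by KL).** For every $\pi\in\Pi_b$,

$$\sum_hd(h)\operatorname{Var}_{a\sim\pi^\star(h)}\big(Q^\pi(h,a)-Q^{\pi^\star}(h,a)\big)\le16NB^2\sum_hd(h)\,\mathrm{KL}(\pi^\star(h)\|\pi(h)).$$

**Theorem 9 (One-step contraction).** Suppose (M) holds for $w=d$, and let $\Lambda_0=3+8\sqrt NB/\alpha_{\min}$. If $0<\eta\le\theta/(2\Lambda_0^2)$ and $\pi^0\in\Pi_0$, then the iterates of (1) satisfy

$$D_\Psi(\pi^\star,\pi^{k+1})\le(1-\eta\theta/2)\,D_\Psi(\pi^\star,\pi^k).$$

Both are proved in Appendix D. There we also check that (M) holds for $w=d$ in every IIMG at high enough temperature, so the hypothesis is not vacuous in infinite games.

### 4.4 Sharpness

**Proposition 10 (Lower bounds).** Fix $\gamma$ and $R$. Let $\pi^+$ be the result of applying (1) once to $\pi$.

(a) For each constant temperature $\alpha$ there is a two-agent game with $\mu=\alpha$ in which, for every $\eta$,

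$$\liminf_{\pi\to\pi^\star}\frac{D_\Psi(\pi^\star,\pi^+)}{D_\Psi(\pi^\star,\pi)}\ge1-\frac{4\mu^2}{\gamma^2B^2}.$$

(b) Let $\alpha=2\gamma B/3$. For each $n\ge3$ there are a two-agent, two-action game and weights with $\mu\ge\alpha/2$ and the following properties. On every neighborhood of $\pi^\star$, we have $L_F\ge\frac\alpha4(\log n-1)$. For every $\eta$,

$$\limsup_{\pi\to\pi^\star}\frac{D_\Psi(\pi^\star,\pi^+)}{D_\Psi(\pi^\star,\pi)}\ge\frac{\eta^2(\log n-1)^2}{16}.$$

The proof is in Appendix E. Part (a) is the classical matching-pennies calculation, and it shows that the exponent of $\mu$ in Theorems 5 and 9 is optimal.

Part (b) shows that Theorem 5 cannot be obtained by first bounding $L_F$. On this family, the step size allowed by the earlier theorem tends to zero as $n$ grows, while ours stays fixed. It also shows that, for general weights, the left side of (2) cannot be replaced by $D_\Psi(\pi^\star,\pi^k)$.

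## 5 Further Discussions

**What does the proof use about the game?** Beyond (M), Theorem 5 uses only Lemma 4 and the boundedness of the field and of the logits along the iterates. It therefore applies to any field on a countable product of simplices with these properties.

**What remains open?** When $S=\infty$, we obtain (2), and $D_\Psi(\pi^\star,\pi^k)\to0$ by dominated convergence. We do not know whether $D_\Psi$ itself then decays linearly. Nor do we know whether the dependence on $N$, or the second logarithm in Theorem 7, is necessary.

**What are the limitations?** We assume exact evaluation of $Q$. Our constants are not optimized, so the earlier bound can be numerically better when assumptions 1 and 2 hold with small constants.

## 6 Conclusion

In discounted incomplete-information Markov games, the monotonicity that makes the HQRE unique also makes explicit mirror updates converge to it linearly. The rate is explicit, independent of the size of the game, and optimal in its dependence on the margin.

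## Appendix A. Preliminaries

### A.1 Local notation and elementary facts

At a fixed information state, write

$$q=\pi^\star(h),\quad p=\pi(h),\quad x=\log(p/q),\quad g=g^\pi(h),\quad\Delta=Q^\pi(h,\cdot)-Q^{\pi^\star}(h,\cdot),\quad v=w(h)\alpha(h).$$

Up to additive constants, $g=x-\Delta/\alpha$, and (1) reads $x^+=x-\eta g$. For $\pi\in\Pi_0$,

$$\operatorname{osc}x\le1+2B/\alpha_{\min}\le\Lambda,\qquad\operatorname{osc}g\le1+2B/\alpha_{\min}\le\Lambda.\tag{4}$$

For a vector $y$, let $p_y\propto qe^y$ and

$$\phi(y)=\mathrm{KL}(q\|p_y)=\log\mathbb E_qe^y-\mathbb E_qy.$$

This function is convex, is unchanged by adding constants to $y$, and has gradient $p_y-q$. We use three facts.

- **(F1)** For distributions $p,p'$, we have $|\langle u,p-p'\rangle|\le\operatorname{osc}(u)\,\mathrm{TV}(p,p')$. Hence $|\phi(y)-\phi(y')|\le\operatorname{osc}(y-y')$.
- **(F2)** If $|z|\le1$, then $\phi(y-z)\le\phi(y)-\langle z,p_y-q\rangle+\mathbb E_{p_y}z^2$. This follows from $\phi(y-z)-\phi(y)=\log\mathbb E_{p_y}e^{-z}+\mathbb E_qz$ and $e^{-z}\le1-z+z^2$.
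- **(F3)** If $\operatorname{osc}\log(p'/p)\le\sigma$, then $e^{-\sigma}\le p'/p\le e^\sigma$ and $\mathrm{TV}(p,p')\le\sigma/4$. For the last bound, put $u=\log(p'/p)$. The normalized path $pe^{\beta u}$, $\beta\in[0,1]$, has $\ell_1$ speed $\mathbb E|u-\mathbb Eu|\le\sigma/2$.

### A.2 Existence

Map an array $F$ with entries $F(h,a)\in[0,B]$ to $Q^\pi$, where $\pi(h)\propto e^{F(h,\cdot)/\alpha(h)}$. The set of such arrays is convex, and it is compact in the product topology. Each coordinate of the map is a uniform limit of finite-horizon conditional expectations. These are continuous functions of finitely many positive action probabilities, so the map is continuous. The Schauder–Tychonoff theorem gives a fixed point, and hence an HQRE.

### A.3 Proof of Lemma 2 and of the claim in Example 3

Let $K=\langle x,p-q\rangle=\mathrm{KL}(q\|p)+\mathrm{KL}(p\|q)$. Pinsker's inequality gives $K\ge\|p-q\|_1^2$. The left side of (M) equals

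$$\sum_hvK-\sum_hw\langle\Delta,p-q\rangle.$$

For (a), the second sum is at most $L_c\|\pi-\pi^\star\|_w^2\le(L_c/\alpha_{\min})\sum_hvK$, and $\sum_hvK\ge D_\Psi(\pi^\star,\pi)$.

In Example 3, with unit weights, the second sum is

$$2cm_1m_2\le\frac{c}{\sqrt{\alpha_1\alpha_2}}(\alpha_1m_1^2+\alpha_2m_2^2)\le\frac{c}{\sqrt{\alpha_1\alpha_2}}\sum_hvK.$$

For (b), convexity gives $\phi(x-\eta g)\ge\phi(x)-\eta\langle g,p-q\rangle$. Sum this with weights $v$ and compare with the assumed contraction. ∎

### A.4 Proof of Lemma 4

Fix $h$, an action $a$, and a round $u\ge t=t(h)$. Consider the laws of play through round $u$ under $\pi'$ and under $\pi$. Their likelihood ratio is a product of $N$ action-probability ratios per round. By (F3), the logarithm of each ratio from round $j$ lies in $[-s\lambda^j,s\lambda^j]$. So the log-likelihood ratio has oscillation at most $2Ns\lambda^{u+1}/(\lambda-1)$.

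Conditioning both laws on $(h,a)$ does not increase this oscillation. By (F3), the conditional laws are within $Ns\lambda^{u+1}/(2(\lambda-1))$ in total variation. Since $1-\gamma\lambda\ge(1-\gamma)/2$,

$$|Q^{\pi'}(h,a)-Q^\pi(h,a)|\le R\sum_{u\ge t}\gamma^{u-t}\frac{Ns\lambda^{u+1}}{2(\lambda-1)}\le\frac{\lambda NB}{\lambda-1}\,s\lambda^t.$$

The oscillation over $a$ is at most twice this, which proves the first bound. Adding $\operatorname{osc}\log(\pi'(h)/\pi(h))$ gives the second. ∎

## Appendix B. Proofs for Section 4.1

### B.1 The truncated divergence

For $\sigma\ge0$, define

$$\phi_\sigma(x)=\min\{\phi(y):\operatorname{osc}(x-y)\le\sigma\}.$$

The minimum is attained, because the constraint set is compact modulo constants. The function $\sigma\mapsto\phi_\sigma(x)$ is nonincreasing, and it is convex as a partial minimum of a convex function. It vanishes for $\sigma\ge\operatorname{osc}x$, and (F1) gives $\phi_\sigma(x)\ge\phi(x)-\sigma$. Let $-\tau(\sigma)$ be its right derivative, so that $0\le\tau\le1$.

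If $y$ is a minimizer at level $\sigma$, then

$$\mathrm{TV}(p_y,q)\le\tau(\sigma).\tag{5}$$

Indeed, $y-\beta\mathbf 1_{\{p_y>q\}}$ is feasible at level $\sigma+\beta$, and the derivative of $\phi$ along this ray at $\beta=0$ is $-\mathrm{TV}(p_y,q)$.

Let $\Gamma=g(a)-g(a')$, where $a$ and $a'$ are independent draws from $p$, and set

$$M_j(\sigma)=\mathbb E\,(|\Gamma|-2\Lambda\sigma)_+^j\qquad(j=1,2).$$

By (4), both functions vanish for $\sigma\ge1/2$. Also $M_2'=-4\Lambda M_1$.

**Lemma 11 (One state, one level).** Assume (4) and $\eta\Lambda\le1$. For each $\sigma>0$ there is a full-support distribution $r$ with $\operatorname{osc}\log(r/p)\le2\sigma$, equal to $q$ when $\sigma\ge\Lambda$, such that

$$\begin{aligned}\phi_{(1+4\eta\Lambda)\sigma}(x-\eta g)\le{}&\phi_\sigma(x)-\eta\big[\langle g,r-q\rangle+2\Lambda\sigma\,\mathrm{TV}(r,q)\big]\\&+6\eta\Lambda\sigma\tau(\sigma)+2\eta^2M_2(\sigma)-\frac{\eta\sigma}{12}M_1(\sigma).\end{aligned}$$

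*Proof.* Let $y$ be a minimizer at level $\sigma$, and put $\bar p=p_y$ and $b=2\Lambda\sigma$.

**Step 1: the cost of an explicit step.** Write $g-\mathbb E_pg=u+z$, where $u$ is $g-\mathbb E_pg$ clipped to $[-b,b]$. Then $|z|=(|g-\mathbb E_pg|-b)_+\le\Lambda$, and Jensen's inequality gives $\mathbb E_pz^2\le M_2(\sigma)$. If $\sigma\ge1/2$, then $z=0$. Otherwise $\bar p\le2p$ by (F3). In both cases, $\mathbb E_{\bar p}z^2\le2M_2(\sigma)$.

The vectors $x-\eta g$ and $y-\eta z$ differ by a vector of oscillation at most $\sigma+2\eta b=(1+4\eta\Lambda)\sigma$. Apply (F2) to $\phi(y-\eta z)$. By (F1) and (5), $\langle u,\bar p-q\rangle\le2b\,\tau(\sigma)$. This gives

$$\phi_{(1+4\eta\Lambda)\sigma}(x-\eta g)\le\phi_\sigma(x)-\eta\langle g,\bar p-q\rangle+4\eta\Lambda\sigma\tau(\sigma)+2\eta^2M_2(\sigma).\tag{6}$$

**Step 2: a test distribution that detects large values of $g$.** Define

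$$\chi(a)=\sum_{a'}\bar p(a')\operatorname{sign}\big(g(a)-g(a')\big)\,\mathbf 1\{|g(a)-g(a')|>b\}.$$

Then $|\chi|\le1$, and $\mathbb E_{\bar p}\chi=0$ by antisymmetry. Put $\kappa=\tanh(\sigma/2)$ and $r=\bar p\,(1-\kappa\chi)$. This is a full-support distribution with

$$\operatorname{osc}\log(r/p)\le\sigma+\log\frac{1+\kappa}{1-\kappa}=2\sigma.$$

If $\sigma\ge\Lambda$, then $\bar p=q$ and $\chi=0$, so $r=q$.

Let $\bar{\mathbb E}$ denote expectation with $a,a'$ drawn independently from $\bar p$. Symmetrizing gives

$$\langle g,r-\bar p\rangle=-\frac\kappa2\,\bar{\mathbb E}\big[|\Gamma|\,\mathbf 1\{|\Gamma|>b\}\big],\qquad\mathrm{TV}(r,\bar p)\le\frac\kappa2\,\bar{\mathbb E}\,\mathbf 1\{|\Gamma|>b\}.$$

Therefore

$$\langle g,r-\bar p\rangle+b\,\mathrm{TV}(r,\bar p)\le-\frac\kappa2\,\bar{\mathbb E}(|\Gamma|-b)_+\le-\frac\kappa2e^{-2\sigma}M_1(\sigma)\le-\frac\sigma{12}M_1(\sigma).$$

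The second inequality uses (F3). For the third, $M_1=0$ when $\sigma\ge1/2$, while for smaller $\sigma$ we have $\kappa\ge0.48\sigma$ and $e^{-2\sigma}\ge1/e$.

The triangle inequality and (5) now give

$$\langle g,r-q\rangle+b\,\mathrm{TV}(r,q)\le\langle g,\bar p-q\rangle+2\Lambda\sigma\tau(\sigma)-\frac\sigma{12}M_1(\sigma).$$

Use this to eliminate $\langle g,\bar p-q\rangle$ from (6). ∎

### B.2 Proof of Theorem 5

If $\pi$ is an HQRE, the left side of (M) is zero, so $\pi=\pi^\star$. This proves uniqueness.

Now let $\pi\in\Pi_0$, and let $\pi^+$ be the next iterate.

**Step 1: apply (M) at each scale.** Fix $s>0$. At each $h$, apply Lemma 11 with $\sigma=s\lambda^{t(h)}$. The resulting distributions $r$ form a policy $\pi'$. It lies in $\Pi_b$, because at each state either $r=q$ or $\operatorname{osc}\log(r/p)\le2\Lambda$.

Since $\operatorname{osc}\log(r/p)\le2\sigma$, we have $\phi_{2\sigma}(x)\le\mathrm{KL}(q\|r)$. Lemma 4, applied with $2s$, gives $\operatorname{osc}(g^{\pi'}(h)-g)\le2\Lambda\sigma$. By (M) at $\pi'$ and (F1),

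$$\theta\sum_hv\,\phi_{2\sigma}(x)\le\sum_hv\,\langle g^{\pi'}(h),r-q\rangle\le\sum_hv\big[\langle g,r-q\rangle+2\Lambda\sigma\,\mathrm{TV}(r,q)\big].$$

Summing Lemma 11 over $h$ therefore yields

$$\sum_hv\,\phi_{(1+4\eta\Lambda)\sigma}(x^+)\le\sum_hv\Big[\phi_\sigma(x)-\eta\theta\,\phi_{2\sigma}(x)+6\eta\Lambda\sigma\tau(\sigma)+2\eta^2M_2(\sigma)-\frac{\eta\sigma}{12}M_1(\sigma)\Big].\tag{7}$$

By (4), each term is bounded uniformly in $h$ and $s$, and vanishes for $\sigma\ge\Lambda$. Since $\sum_hv<\infty$, all these sums converge absolutely and Fubini's theorem applies below.

**Step 2: integrate over scales.** Define

$$\Phi(x)=\int_0^\infty\varepsilon\sigma^{\varepsilon-1}\phi_\sigma(x)\,d\sigma,\qquad V(\pi)=\sum_hv\,\lambda^{-\varepsilon t(h)}\,\Phi(x).$$

Integrate (7) against $\varepsilon s^{\varepsilon-1}ds=\lambda^{-\varepsilon t(h)}\varepsilon\sigma^{\varepsilon-1}d\sigma$. A change of variables and two integrations by parts give

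$$\int_0^\infty\varepsilon\sigma^{\varepsilon-1}\phi_{c\sigma}(x)\,d\sigma=c^{-\varepsilon}\Phi(x),\qquad\int_0^\infty\sigma^\varepsilon\tau\,d\sigma=\Phi(x),$$

$$\int_0^\infty\varepsilon\sigma^{\varepsilon-1}M_2\,d\sigma=4\Lambda\int_0^\infty\sigma^\varepsilon M_1\,d\sigma.$$

At each state, the last two terms of (7) thus contribute a positive multiple of

$$\Big(8\eta\Lambda-\frac\varepsilon{12}\Big)\int_0^\infty\sigma^\varepsilon M_1\,d\sigma.$$

This is at most zero, because $\eta\le\varepsilon/(96\Lambda)$. Hence

$$(1+4\eta\Lambda)^{-\varepsilon}\,V(\pi^+)\le\big(1-2^{-\varepsilon}\eta\theta+6\eta\Lambda\varepsilon\big)V(\pi).$$

We have $\Lambda\varepsilon=\theta/25$, $2^{-\varepsilon}\ge0.97$ and $(1+4\eta\Lambda)^\varepsilon\le1+4\eta\Lambda\varepsilon$. So

$$V(\pi^+)\le(1+0.16\,\eta\theta)(1-0.73\,\eta\theta)\,V(\pi)\le\rho\,V(\pi).$$

**Step 3: return to KL.** The bounds $(\phi(x)-\sigma)_+\le\phi_\sigma(x)\le\phi(x)\mathbf 1\{\sigma\le\Lambda\}$ give

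$$\frac{\phi(x)^{1+\varepsilon}}{1+\varepsilon}\le\Phi(x)\le\Lambda^\varepsilon\phi(x).$$

Since $\varepsilon\le1/(25\Lambda)$, we have $(1+\varepsilon)\Lambda^\varepsilon\le2$. Combining this with $V(\pi^k)\le\rho^kV(\pi^0)$ proves (2).

Finally, Hölder's inequality gives

$$\sum_hv\,\phi\le\Big(\sum_hv\,\lambda^{-\varepsilon t(h)}\phi^{1+\varepsilon}\Big)^{\frac1{1+\varepsilon}}\Big(\sum_hv\,\lambda^{t(h)}\Big)^{\frac\varepsilon{1+\varepsilon}},$$

which proves (3). ∎

### B.3 Proof of Corollary 6

Couple the plays under $\pi^\star$ and $\pi^k$ maximally until the first disagreement. The probability of a disagreement by round $u$ is at most $\sum_{t(h)\le u}\Pr_{\pi^\star}(h)\,\mathrm{TV}(\pi^\star(h),\pi^k(h))$. Multiply by $NR\gamma^u$ and sum over $u$ to obtain

$$|W(\pi^\star)-W(\pi^k)|\le NB\sum_hd(h)\,\mathrm{TV}(\pi^\star(h),\pi^k(h)).$$

Put $A_h=2\lambda^{\varepsilon t(h)}D_\Psi(\pi^\star,\pi^0)/v$. By (2) and Pinsker's inequality, the total variation at $h$ is at most $\min\{1,(A_he^{-k\eta\theta/2})^{1/3}\}$. The sum of this bound over $k\ge1$ is at most its integral over $k\ge0$, which is at most $\frac2{\eta\theta}(3+\log^+A_h)$. ∎

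## Appendix C. Proof of Theorem 7

All inner iterates lie in $\Pi_0$. Measure the distance between two policies by $\sup_h\lambda^{-t(h)}\operatorname{osc}\log(\pi'(h)/\pi(h))$. By (4), the first inner step has length at most $\eta\Lambda=1/2$. By Lemma 4, each later inner step is at most half as long as the one before. So the last has length at most $2^{-J}$.

Let $z=(Q^{\pi^{k,J-1}}(h,\cdot)-Q^{\pi^{k,J}}(h,\cdot))/\alpha(h)$. Lemma 4 gives $\operatorname{osc}z\le\Lambda2^{-J}\lambda^{t(h)}$. Mark quantities at $\pi^{k+1}$ with $+$. Up to a constant,

$$(1-\eta)(x^+-x)=-\eta g^++\eta z.$$

Convexity gives $\phi(x^+)-\phi(x)\le\langle x^+-x,p^+-q\rangle$. Sum with weights $v$, and apply (M) and (F1). Writing $D_k=D_\Psi(\pi^\star,\pi^k)$, we obtain

$$(1-\eta+\eta\theta)D_{k+1}\le(1-\eta)D_k+2^{-J-1}S.$$

The coefficient on the left lies in $[\frac12,1]$, so $D_{k+1}\le(1-\eta\theta)D_k+2^{-J}S$. Iterating proves the bound.

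By (F1) and (4), $D_0\le\Lambda S$. It therefore suffices to take $k=\lceil\frac{2\Lambda}\theta\log\frac{2\Lambda}\delta\rceil$ and $J=\lceil\log_2\frac{4\Lambda}{\theta\delta}\rceil$. ∎

## Appendix D. Proofs for Section 4.3

Write $\mathsf H(q,p)=\|\sqrt q-\sqrt p\|_2$, and recall that $\mathsf H(q,p)^2\le\mathrm{KL}(q\|p)$.

### D.1 Proof of Lemma 8

**Lemma 12 (Forecast revisions).** Let $Z$ be binary and let $\xi_0,\xi_1,\dots$ be finite-valued. Let $\mathbb P$ and $\mathbb P'$ be two laws of these variables that give each $(Z,\xi_{\le n})$ the same support. Put $X_n=\mathbb P(Z=1\mid\xi_{\le n})$ and $Y_n=\mathbb P'(Z=1\mid\xi_{\le n})$. Then

$$\sum_n\mathbb E_{\mathbb P}\operatorname{Var}_{\mathbb P}(Y_{n+1}-X_{n+1}\mid\xi_{\le n})\le16\,\mathrm{KL}(\mathbb P\|\mathbb P').$$

*Proof.* Fix $\xi_{\le n}$. In this proof only, write $x,y,X,Y$ for $X_n,Y_n,X_{n+1},Y_{n+1}$, and let a bar denote one minus a quantity. If $x\in\{0,1\}$, the variance is zero, so assume $x,y\in(0,1)$.

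Let $q$ and $p$ be the conditional laws of $\xi_{n+1}$ under $\mathbb P$ and $\mathbb P'$. Let $q_j$ and $p_j$ be these laws given also $Z=j$. Put $\mathsf H=\mathsf H(q,p)$ and $\mathsf H_j=\mathsf H(q_j,p_j)$. Bayes' rule gives $q_1=qX/x$ and $p_1=pY/y$, so

$$\sqrt q\,\big(\sqrt{xY}-\sqrt{yX}\big)=\sqrt{xY}\,(\sqrt q-\sqrt p)+\sqrt{xy}\,(\sqrt{p_1}-\sqrt{q_1}).$$

Multiplying by $\sqrt{xY}+\sqrt{yX}\le\sqrt x+\sqrt y\le2$ gives

$$\|xY-yX\|_{L^2(q)}\le(x+\sqrt{xy})\,\mathsf H+2\sqrt{xy}\,\mathsf H_1.$$

The same bound holds for the barred quantities, with $\mathsf H_0$ in place of $\mathsf H_1$. Now use the identity

$$(Y-y)-(X-x)=(xY-yX)-(\bar x\bar Y-\bar y\bar X).$$

By the Cauchy–Schwarz inequality, its $L^2(q)$ norm is at most $2\mathsf H+2(x\mathsf H_1^2+\bar x\mathsf H_0^2)^{1/2}$. Hence

$$\operatorname{Var}_q(Y-X)\le8\,\mathrm{KL}(q\|p)+8\big[x\,\mathrm{KL}(q_1\|p_1)+\bar x\,\mathrm{KL}(q_0\|p_0)\big].$$

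Take expectations and sum over $n$. By the chain rule, the first terms sum to at most $8\,\mathrm{KL}(\mathbb P\|\mathbb P')$. So do the second terms, by the chain rule with $Z$ revealed first. ∎

To prove Lemma 8, fix an agent $i$. Stop the play after an independent round $\zeta$ with $\Pr(\zeta\ge t)=\gamma^t$, and draw $Z$ from the Bernoulli law with mean $r_i^\zeta/R$. Let $\xi_{2t}=h_i^t$ and $\xi_{2t+1}=a_i^t$ for $t\le\zeta$, and let both be a dummy symbol afterwards. Let $\mathbb P$ and $\mathbb P'$ be the laws under $\pi^\star$ and $\pi$.

By perfect recall, the two forecasts after observing $(h,a)$ are $Q^{\pi^\star}(h,a)/B$ and $Q^\pi(h,a)/B$. The state $h$ is reached with $\mathbb P$-probability $d(h)$. By data processing and the chain rule for the stopped play,

$$\mathrm{KL}(\mathbb P\|\mathbb P')\le\sum_hd(h)\,\mathrm{KL}(\pi^\star(h)\|\pi(h)).$$

Keep the even-indexed terms in Lemma 12, and sum over $i$. ∎

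### D.2 Proof of Theorem 9

Return to the notation of Appendix A.1. Put $\mathsf H=\mathsf H(q,p)$, and write $\operatorname{sd}$ for standard deviation. Since $\operatorname{osc}\Delta\le2B$,

$$\|\sqrt p\,(\Delta-\mathbb E_q\Delta)\|_2\le\operatorname{sd}_q(\Delta)+2B\,\mathsf H.\tag{8}$$

The scalar inequality $|x|\le(2+|x|)\,|1-e^{-x/2}|$, together with $|x|\le\operatorname{osc}x$ and (4), gives $\|\sqrt p\,x\|_2\le(3+2B/\alpha_{\min})\mathsf H$. Therefore

$$\operatorname{sd}_p(g)\le(3+4B/\alpha_{\min})\,\mathsf H+\operatorname{sd}_q(\Delta)/\alpha.$$

With $v=d\alpha$, Lemma 8 gives $\sum_hv\operatorname{Var}_q(\Delta)/\alpha^2\le16NB^2D_\Psi(\pi^\star,\pi)/\alpha_{\min}^2$. Minkowski's inequality then yields $\sum_hv\operatorname{Var}_p(g)\le\Lambda_0^2D_\Psi(\pi^\star,\pi)$.

Apply (F2) with $z=\eta(g-\mathbb E_pg)$, which satisfies $|z|\le\eta\Lambda_0\le1$. Summing and using (M) gives

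$$D_\Psi(\pi^\star,\pi^+)\le(1-\eta\theta+\eta^2\Lambda_0^2)\,D_\Psi(\pi^\star,\pi)\le(1-\eta\theta/2)\,D_\Psi(\pi^\star,\pi).\qquad∎$$

*Condition (M) at high temperature.* Factor $p-q=(\sqrt p-\sqrt q)(\sqrt p+\sqrt q)$ and use (8) to get $\langle\Delta,p-q\rangle\le2\mathsf H\operatorname{sd}_q(\Delta)+2B\mathsf H^2$. By Lemma 8 and the Cauchy–Schwarz inequality,

$$\sum_hd\,\langle\Delta,p-q\rangle\le10\sqrt NB\,D_\Psi(\pi^\star,\pi)/\alpha_{\min}.$$

As in Appendix A.3, (M) follows with $\theta=1-10\sqrt NB/\alpha_{\min}$ whenever this number is positive.

## Appendix E. Proof of Proposition 10

**(a)** Agent 1 earns $R$ per round if the actions match, and agent 2 earns $R$ per round if they differ. With equal weights, $L_c=0$, so $\mu=\alpha$ and the HQRE is uniform.

Put $\kappa=\gamma B/(2\alpha)$. In log-odds coordinates, the derivative of (1) at the HQRE is

$$\begin{pmatrix}1-\eta&\eta\kappa\\-\eta\kappa&1-\eta\end{pmatrix}.$$

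To leading order, $D_\Psi(\pi^\star,\cdot)$ is a multiple of the squared Euclidean norm. The ratio in the statement therefore tends to

$$(1-\eta)^2+\eta^2\kappa^2\ge1-\frac1{1+\kappa^2}\ge1-\frac{4\mu^2}{\gamma^2B^2}.$$

**(b)** Draw types $(i,j)\in\{1,\dots,n\}^2$ with probability proportional to $2^{-|i-j|}$. Agent 1 observes $i$ and agent 2 observes $j$. Put $Z_i=\sum_j2^{-|i-j|}\le3$. From round 1 on, the rewards per round are

$$r_1=R\Big(\frac12+\mathbf 1\{j>i\}\frac{Z_i\,a_1a_2}{6(j-i)}\Big),\qquad r_2=R\Big(\frac12-\mathbf 1\{i>j\}\frac{Z_j\,a_1a_2}{6(i-j)}\Big).$$

They lie in $[0,R]$. Let $c=\gamma B/6=\alpha/4$. Up to constants,

$$Q_1(i,a)=ac\sum_{j>i}\frac{2^{i-j}}{j-i}\,m_{2,j},\qquad Q_2(j,a)=-ac\sum_{i>j}\frac{2^{j-i}}{i-j}\,m_{1,i}.$$

The uniform policy is an HQRE. Give type $l$ of each agent the weight $4^{-l}$.

For two policies with means $m$ and $m'$, put $z_{1,i}=2^{-i}(m_{1,i}-m'_{1,i})$, and define $z_{2,j}$ in the same way. Then $\|\pi-\pi'\|_w^2=\|z_1\|_2^2+\|z_2\|_2^2$, and the sum that defines $L_c$ equals

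$$c\sum_{i\ne j}\frac{z_{1,i}\,z_{2,j}}{j-i}.$$

Hilbert's inequality (Hardy et al., 1934) bounds the absolute value of this double sum by $3.14159\ldots\times\|z_1\|_2\|z_2\|_2$. Hence $L_c\le2c$ and $\mu\ge\alpha/2$.

Now take $m_1=0$ and $m_{2,j}=\beta2^j$, where $\beta>0$ is small. Then $\|\pi-\pi^\star\|_w^2=n\beta^2$. Agent 1's values change by $ac\beta2^iH_{n-i}$, where $H_l$ is the $l$th harmonic number. By Jensen's inequality,

$$\frac1n\sum_{i=1}^nH_{n-i}^2\ge\Big(\frac1n\sum_{l=0}^{n-1}H_l\Big)^2=(H_n-1)^2\ge(\log n-1)^2.$$

Agent 1's policy is unchanged, so its blocks of the field change only through these values. This gives $L_F\ge c(\log n-1)$.

After one update, $m_{1,i}^+=\tanh(\eta\beta2^iH_{n-i}/4)$. The KL divergence from the uniform distribution to one with mean $m$ is $m^2/2+O(m^4)$. Letting $\beta\to0$, the ratio of divergences has a limit of at least $\eta^2(\log n-1)^2/16$. ∎
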